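# Adversarial Erasure and the Lower Tail of the Largest Submatrix of Ones in a Random Binary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $p$, the largest square submatrix of 1s in an $n\times n$ Bernoulli($p$) matrix has side close to $2\log_{1/p}n$. We ask how far this side can be lowered, by an adversary or by chance. Suppose that an adversary inspects the matrix and erases 1s, leaving a fixed fraction $q$ of all entries equal to 1. We show that if $p^2\le q<p$, then a square of side $2\log_{1/q}n-O(\log\log n)$ survives. Up to the error term, no strategy does better than erasing at random. For $q<p^2$ we prove a lower bound whose leading constant cannot be raised without raising the one given by the Kővári–Sós–Turán theorem. We deduce that, for fixed $1\le x<2$, the largest square has side less than $x\log_{1/p}n$ with probability $\exp\{-(1+o(1))D(p^{2/x}\|p)\,n^2\}$, where $D$ is the binary relative entropy. We also find the asymptotic logarithm of the number of binary matrices with no $k\times k$ submatrix of 1s, for $\frac12\log_2n\le k\le2\log_2n$.

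## 1 Introduction

Many data sets take the form of a binary matrix in which a 1 records that an item, or a feature, is present in a sample. A submatrix of 1s suggests an association between its rows and its columns. To judge such a submatrix, one needs to know what would have been found in a matrix with no structure.

Sun and Nobel [13] settled this question for matrices with independent Bernoulli($p$) entries. With $b=1/p$, they showed that the side of the largest square of 1s is eventually confined to two consecutive integers, and equals
$$2\log_bn-2\log_b\log_bn+O(1).\tag{1}$$
They also showed that an arbitrary matrix, once subjected to independent noise, has a largest square of logarithmic side.

This paper examines how far the lower bounds in these results can be strengthened. We first drop independence, and allow the 1s to be erased by any rule, including one that uses the entire matrix. Random erasure down to density $q$ replaces $b$ by $1/q$ in (1). An informed adversary might be expected to do much better, since density alone is only known to guarantee a square half as large. Our main result is that when $q\ge p^2$ the adversary gains at most $O(\log\log n)$ rows and columns.

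We then ask how unlikely it is that the lower bound in (1) fails by a wide margin. The result on erasure yields the exact exponential rate, over a range that includes every side between $\log_bn$ and $(2-\epsilon)\log_bn$. In this range, the cheapest way to avoid a large square is to lower the density of the whole matrix.

### 1.1 Overview

Section 2 gives notation and background. Section 3 states the main result for squares, and Section 4 extends it to other aspect ratios. Section 5 treats the lower tail and an associated counting problem. Section 6 gives an application to additive noise. The main proofs occupy Sections 7–9.

## 2 Motivation and Background

Write $[n]=\{1,\dots,n\}$. A submatrix of $X$ is specified by an index set $K=A\times B$, whose rows and columns need not be contiguous, and is denoted $X[K]$. Following [13], let $F(X)$ be the fraction of entries of $X$ equal to 1, and let $M(X)$ be the side of its largest square submatrix of 1s. We call $X$ *$(\ell,k)$-free* if it has no submatrix of 1s with $\ell$ rows and $k$ columns. The relation $Y\le X$ and the minimum $X\wedge Y$ are entrywise.

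Throughout, $Z_n$ is an $n\times n$ matrix of independent Bernoulli($p$) variables, with $0<p<1$. We put $b=1/p$ and
$$\epsilon_n=\frac{\ln\ln n}{\ln n}.$$
Our almost sure statements come from summable probability bounds, so the joint law of $Z_1,Z_2,\dots$ is immaterial.

### 2.1 Frequent Itemset Mining

When rows are transactions and columns are items, an $\ell\times k$ submatrix of 1s is a set of $k$ items shared by $\ell$ transactions. A matrix $Y\le X$ is a copy of the data from which some occurrences are missing. They may have been lost in a way that depends on the data, or removed deliberately in order to hide patterns. Our results say how much of a random database must be removed before all itemsets of a given logarithmic size and support disappear.

### 2.2 Bipartite Graphs

A $(k,k)$-free matrix is the adjacency matrix of a $K_{k,k}$-free bipartite graph. The theorem of Kővári, Sós and Turán [6] implies that, for fixed $d\in(0,1)$, every $n\times n$ matrix with $F(X)\ge d$ satisfies
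$$M(X)\ \ge\ (1-o(1))\frac{\ln n}{\ln(1/d)}.\tag{2}$$
Random matrices show that the leading constant cannot exceed 2. As far as we know, neither constant has been improved; see [10, 14] for recent gains in the lower order terms.

The phenomenon studied here has no counterpart for cliques. In any graph, one can split the vertices into $t$ classes and delete the edges inside the classes, losing at most a fraction $1/t$ of the edges. This leaves clique number at most $t$.

## 3 Adversarial Erasure: Square Case

**Definition:** For a binary matrix $X$ and $0<q\le F(X)$, let
$$M_q(X)=\min\{M(Y):\ Y\le X,\ F(Y)\ge q\}.$$

Thus $M_q(X)$ is the side that survives every erasure leaving density at least $q$.

**Theorem 1.** *Fix $0<q<p<1$. There is a constant $C=C(p,q)$ such that, with probability one, for all sufficiently large $n$,*
$$\min\left\{\frac{2\ln n}{\ln(1/q)},\ \frac{\ln n}{\ln(p/q)}\right\}-C\ln\ln n\ \le\ M_q(Z_n)\ \le\ \frac{2\ln n}{\ln(1/q)}.$$
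*In particular, if $q\ge p^2$ then $M_q(Z_n)=2\log_{1/q}n-O(\ln\ln n)$.*

The upper bound comes from erasing at random. The lower bound improves the leading constant in (2) for every $q<p$, and doubles it when $q\ge p^2$. The proof is in Section 8.

**Remark:** For $q<p^2$ the leading terms in Theorem 1 do not match, and there is a specific obstacle to raising the lower one. Let $X$ be any fixed matrix with $F(X)\ge q/p$. By the central limit theorem, $F(X\wedge Z_n)\ge q$ with probability at least $1/2-o(1)$. On this event $M_q(Z_n)\le M(X)$. Hence any lower bound on $M_q(Z_n)$ that holds with probability tending to one also holds, for large $n$, for every matrix of density at least $q/p$.

When $q\le p^2$, the leading term of our lower bound is exactly (2) with $d=q/p$. A better constant in Theorem 1 would therefore give a better constant in (2). For $p>1/2$ and $q=p/2$, it would show that the bipartite Ramsey number of $K_{t,t}$ is at most $(2-\delta)^t$ for some $\delta>0$ and all large $t$. The best bound we know of is $2^{t-(\log_2t)^2/1000}$ [14].

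Extremal problems inside random graphs have mainly been studied for a fixed forbidden graph and $p\to0$. Conlon and Gowers [2] and Schacht [12] proved general theorems in that setting. The closest result to ours is due to Morris and Saxton [9], who used hypergraph containers to bound the largest $K_{s,t}$-free subgraph of a random graph for fixed $s$ and $t$. Their bounds also have two regimes, one governed by random deletion and the other by the Kővári–Sós–Turán bound. They lose constant or polylogarithmic factors in the density. Here the forbidden graph has order $\ln^2n$ edges, and the density must be found up to a factor $1+o(1)$ in order to identify the leading term of $M_q(Z_n)$.

## 4 Non-Square Submatrices

**Definition:** For $\beta\ge1$, let $M(X:\beta)$ be the largest $k$ for which $X$ has a $\lceil\beta k\rceil\times k$ submatrix of 1s. Let $M_q(X:\beta)$ be the minimum of $M(Y:\beta)$ over all $Y\le X$ with $F(Y)\ge q$.

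Sun and Nobel showed that $M(Z_n:\beta)$ is asymptotic to $(1+1/\beta)\log_bn$. The range in which random erasure is provably optimal widens as $\beta$ grows.

**Theorem 2.** *Fix $0<q<p<1$ and $\beta\ge1$, and put*
$$k_1=\frac{(1+1/\beta)\ln n}{\ln(1/q)},\qquad k_2=\frac{\ln n}{\ln(p/q)}.$$
*There is a constant $C=C(p,q,\beta)$ such that, with probability one, for all sufficiently large $n$,*
$$\min\{k_1,k_2\}-C\ln\ln n\ \le\ M_q(Z_n:\beta)\ \le\ k_1 .$$
*The minimum equals $k_1$ exactly when $q\ge p^{1+\beta}$.*

Theorem 1 is the case $\beta=1$. Both theorems rest on the following estimate, in which $\mathrm{ex}(X:\ell,k)$ denotes the largest value of $F(Y)$ among $(\ell,k)$-free matrices $Y\le X$.

**Proposition 1.** *For each $c\in(0,1)$ there are constants $C$ and $n_0$ such that, whenever $n\ge n_0$, $c\le p<1$ and $c\ln n\le k\le\ell\le c^{-1}\ln n$,*
$$E\,\mathrm{ex}(Z_n:\ell,k)\ \le\ \max\{n^{-1/k-1/\ell},\ p\,n^{-1/k}\}+C\epsilon_n .$$

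## 5 The Lower Tail

Let
$$D(u\|p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}.$$
A Bernoulli matrix of density $q=n^{-2/k}$ is very likely to be $(k,k)$-free. The probability that $Z_n$ resembles such a matrix is roughly $\exp\{-n^2D(q\|p)\}$. The next theorem shows that, under a condition on $q$, no other way of avoiding a $k\times k$ square is substantially more likely.

**Theorem 3.** *Fix $0<c<p<1$. There is a constant $C=C(c,p)$ such that the following holds for all sufficiently large $n$. Let $k$ be an integer for which $q=n^{-2/k}$ lies in $[c,p]$ and satisfies*
$$\sqrt q\,\ln\frac pq\ \ge\ (1-\sqrt q)\ln\frac{1-q}{1-p}.\tag{3}$$
*Then*
$$n^2D(q\|p)-C(p-q)\epsilon_nn^2\ \le\ -\ln P(M(Z_n)<k)\ \le\ n^2D(q\|p)+Cn .$$
*Condition (3) holds for all $q\in[p^2,p]$. When $p=1/2$, it holds for all $q\in[1/16,1/2]$.*

**Corollary 1.** *Fix $p\in(0,1)$.*

*a. For each fixed $x\in[1,2)$,*
$$\lim_{n\to\infty}n^{-2}\ln P\big(M(Z_n)<x\log_bn\big)=-D(p^{2/x}\|p).$$

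*b. If $k=2\log_bn-r$ is an integer, where $r/\ln\ln n\to\infty$ and $r/\ln n\to0$, then*
$$-\ln P(M(Z_n)<k)=(1+o(1))\,\frac{p\ln^2b}{2(1-p)}\cdot\frac{r^2n^2}{k^2}.$$

*c. Uniformly for $\frac12\log_2n\le k\le2\log_2n$, the number of $n\times n$ binary matrices with no $k\times k$ submatrix of 1s is*
$$2^{(H_2(n^{-2/k})+O(\epsilon_n))\,n^2},$$
*where $H_2$ is the binary entropy in bits.*

The proofs are in Section 9. We do not obtain the asymptotic exponent when $k$ is within $O(\ln\ln n)$ of $2\log_bn$.

The lower tail bound in [13] comes from Chebyshev's inequality and decays as a power of $\ln n$. Janson's inequality [5], applied to the number of squares, gives an exponent of order at most $n^2/\ln^4n$, because of pairs of squares that share one entry. Part (a) shows that the true order is $n^2$ and identifies the constant.

Kozma and Samotij [7] proved that lower tails for counts of a fixed subgraph are governed by product measures. The explicit constants in their general theorem would require squares to remain plentiful after $p$ is multiplied by a negative power of $k$. This fails when $k$ has order $\ln n$.

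For fixed $s\le t$, Balogh and Samotij [1] bounded the number of $K_{s,t}$-free graphs by $2^{O(n^{2-1/s})}$. In part (c) the exponent is asymptotically exact, although the largest density of a matrix in the family is only known to lie between about $n^{-2/k}$ and $n^{-1/k}$.

## 6 Fragmentation in the Presence of Noise

Consider the additive model $Y_n=X_n\oplus Z_n$ of [13], in which $X_n$ is a non-random binary matrix, $\oplus$ is addition modulo 2, and $p<1/2$. Proposition 3 of [13] gives $M(Y_n)\ge(2-o(1))\log_bn$ for every target $X_n$. Theorem 1 yields a bound that takes the density into account and tolerates further erasure.

**Corollary 2.** *Fix $0<p<1/2$ and $0<q<1-p$. There is a constant $C=C(p,q)$ such that, for any sequence $\{X_n\}$, with probability one and for all sufficiently large $n$, every $Y\le Y_n$ with $F(Y)\ge q$ satisfies*
$$M(Y)\ \ge\ \min\left\{\frac{2\ln n}{\ln(1/q)},\ \frac{\ln n}{\ln((1-p)/q)}\right\}-C\ln\ln n .$$

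**Proof of Corollary 2:** The entries of $Y_n$ are independent, and each equals 1 with probability at most $1-p$. As in [13], couple $Y_n$ with a Bernoulli($1-p$) matrix that dominates it. Now apply Theorem 1 to that matrix. ■

For example, suppose that $F(X_n)\to\alpha$. Then $F(Y_n)\to q_\alpha=p+(1-2p)\alpha$ almost surely. If $q_\alpha\ge(1-p)^2$, letting $q$ increase to $q_\alpha$ gives
$$M(Y_n)\ge(2-o(1))\log_{1/q_\alpha}n .$$
This cannot be improved: if the target is drawn with independent Bernoulli($\alpha$) entries, then $Y_n$ is a Bernoulli($q_\alpha$) matrix and (1) applies. When $p\ge(3-\sqrt5)/2$, the condition on $q_\alpha$ holds for every $\alpha\in[0,1]$.

## 7 Proofs of Preliminary Results

The proof of Proposition 1 has two ingredients. Section 7.1 shows that a matrix with independent entries, whose probabilities are at most $p$ and large enough on average, is extremely unlikely to be free. Section 7.2 finds a block on which the adversary's matrix is close to having independent entries. The side of this block is smaller than $n$ by a power of $\ln n$, which is the source of the $\ln\ln n$ error terms.

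### 7.1 Matrices with Independent Entries

We need a weighted form of Janson's inequality. The proof is that of [5], and is included for completeness.

**Lemma 1.** *Let $V$ be a matrix of independent binary entries. For each $K$ in a finite family of non-empty index sets, let $c_K\ge0$ and let $J_K$ indicate that all entries of $V[K]$ are 1. Put*
$$U=\sum_Kc_KJ_K,\qquad \Delta=\sum_{K\cap K'\ne\emptyset}c_Kc_{K'}E(J_KJ_{K'}),$$
*where the second sum is over ordered pairs and includes $K=K'$. If $EU>0$, then $P(U=0)\le\exp\{-(EU)^2/(2\Delta)\}$.*

**Proof of Lemma 1:** Discard the sets with $EJ_K=0$, and let $\psi(s)=Ee^{-sU}$ for $s\ge0$. Write $U=U_K+U_K'$, where $U_K$ collects the terms whose index sets meet $K$. Given $J_K=1$, both parts are increasing functions of the remaining entries, and the law of $U_K'$ is unchanged. By Harris's inequality [4], two decreasing functions of independent variables have non-negative covariance. Therefore
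$$E(e^{-sU}\mid J_K=1)\ \ge\ E(e^{-sU_K}\mid J_K=1)\,Ee^{-sU_K'}\ \ge\ \big(1-sE(U_K\mid J_K=1)\big)\psi(s).$$
Multiplying by $c_KEJ_K$ and summing gives $-\psi'(s)\ge(EU-s\Delta)\psi(s)$. Hence
$$P(U=0)\le\psi(s)\le\exp\{-sEU+s^2\Delta/2\}.$$
Take $s=EU/\Delta$. ■

**Lemma 2.** *Let $4\le k\le\ell$ and $N\ge\ell^2$ be integers. Let $0<p\le1$ and $q>0$, and put $\theta=Nq^k/2$. Suppose that*
$$\text{(i)}\ \ \ell^2p^{k-2}\le\theta/2,\qquad\qquad\text{(ii)}\ \ (\ell^2/N)^k(\ell^2/\theta)^\ell\le N^{-2}.$$
*Let $V$ be an $N\times N$ matrix of independent binary entries whose means $u_e$ are at most $p$ and have average at least $q+2/\ell$. Then*
$$P(V\text{ is }(\ell,k)\text{-free})\le\exp\{-N^2/(8\ell^6)\}.$$

**Proof of Lemma 2:** For a set $S$ of entries write $u(S)=\prod_{e\in S}u_e$. We construct a well spread distribution on index sets and use it to choose the weights in Lemma 1. Step 1 is a weighted version of the convexity count in [6]. Step 2 borrows from Morris and Saxton [9] the device of avoiding entries that have already been used heavily.

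*Step 1: A distribution that avoids a given set.* Let $\mathcal E$ be a set of entries with $\sum_{e\in\mathcal E}u_e\le N^2/\ell$. Put $v_e=0$ on $\mathcal E$ and $v_e=u_e$ elsewhere. The average of the $v_e$ is at least $q+1/\ell\ge q+k/N$. For a set $B$ of $k$ columns, let
$$w_i(B)=\prod_{j\in B}v_{ij},\qquad d(B)=\sum_{i=1}^Nw_i(B).$$

Let $\sigma_i=\sum_jv_{ij}$, and draw a uniform $B$ one column at a time. At each draw, the next factor of $w_i(B)$ has conditional mean at least $(\sigma_i-k)_+/N$. By convexity, the mean of $d(B)$ is at least
$$\sum_i\left(\frac{(\sigma_i-k)_+}{N}\right)^k\ \ge\ Nq^k=2\theta .$$
The mean of $d(B)\,1\{d(B)\ge\theta\}$ is therefore at least $\theta$.

Now choose $\mathbf B$ with probability proportional to $d(B)\,1\{d(B)\ge\theta\}$. Then $d(\mathbf B)\ge\theta$, and
$$P(\mathbf B=B)\le\frac{d(B)}{\theta\binom Nk}.\tag{4}$$
Given $\mathbf B$, draw $\ell$ rows independently, taking row $i$ with probability $\gamma_i=w_i(\mathbf B)/d(\mathbf B)$. Let $\mathbf A$ be the set of rows drawn, and let $\mathbf K=\mathbf A\times\mathbf B$. By (i), $\gamma_i\le p^k/\theta\le1/(2\ell^2)$. A union bound over pairs of draws gives
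$$P(|\mathbf A|=\ell)\ge3/4.\tag{5}$$

Let $S=A'\times B'$ have $a\ge1$ rows and $s\ge1$ columns, with $s\le k$. Given $\mathbf B$, the probability that $A'\subseteq\mathbf A$ is at most $\prod_{i\in A'}\ell\gamma_i$. If $B\supseteq B'$, then $w_i(B)\le p^{k-s}\prod_{j\in B'}u_{ij}$. The factor $d(B)$ in (4) cancels one of the $a$ denominators $d(B)$, and the others are at least $\theta$. A fraction at most $(k/N)^s$ of all sets $B$ contain $B'$. Hence
$$P(S\subseteq\mathbf K)\ \le\ \left(\frac kN\right)^s\left(\frac{\ell p^{k-s}}{\theta}\right)^au(S).\tag{6}$$

Sets in a single column need a different bound. Define the *load* of $e=(i,j)$ by
$$t(e)=E\big(\ell\gamma_i\,1\{j\in\mathbf B\}\big).$$
The loads sum to $k\ell\le\ell^2$. Each is at most $\ell$, and $t(e)=0$ whenever $v_e=0$. If $s=1$ and $e\in S$, we bound $\gamma_{i'}\le p^{k-1}u_{i'j}/\theta$ for the other rows $i'$ of $S$ and obtain
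$$P(S\subseteq\mathbf K)\ \le\ t(e)\left(\frac{\ell p^{k-1}}{\theta}\right)^{a-1}u(S\setminus\{e\}).\tag{7}$$

*Step 2: Balancing the loads.* Apply Step 1 in each of $R$ successive rounds. In each round, let $\mathcal E$ consist of the entries whose loads in the earlier rounds sum to more than $R\ell^3u_e/N^2$. All earlier loads together sum to at most $R\ell^2$, so $\sum_{e\in\mathcal E}u_e\le N^2/\ell$, as Step 1 requires.

An entry receives no further load once it belongs to $\mathcal E$. Its total load is thus at most $R\ell^3u_e/N^2+\ell$, and is zero if $u_e=0$. From now on, let $\mathbf K$ follow the average of the $R$ distributions, and let $t$ be the average load. Inequalities (5)–(7) are preserved by averaging. If $R$ is large enough, then also
$$t(e)\le2\ell^3u_e/N^2\quad\text{for every }e.\tag{8}$$

*Step 3: Applying Lemma 1.* For each $\ell\times k$ index set $K$, let $\nu(K)=P(\mathbf K=K)$. We use only those $K$ with $\nu(K)>0$; by (6), these have $u(K)>0$. Put $c_K=\nu(K)/u(K)$. Then $EU\ge3/4$ by (5), and
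$$\Delta=\sum_{K\cap K'\ne\emptyset}\frac{\nu(K)\nu(K')}{u(K\cap K')}\ \le\ \max_K\sum_{S\subseteq K}\frac{P(S\subseteq\mathbf K)}{u(S)},\tag{9}$$
where $S$ ranges over non-empty product sets. At most $\ell^ak^s$ of these have $a$ rows and $s$ columns.

By (7), (8) and (i), the sets with $s=1$ contribute at most
$$\sum_{a\ge1}k\ell^a\cdot\frac{2\ell^3}{N^2}\left(\frac{\ell p^{k-1}}\theta\right)^{a-1}\le\frac{2\ell^5}{N^2}\sum_{a\ge1}2^{-(a-1)}=\frac{4\ell^5}{N^2}.$$
By (6), the sets of a given shape $(a,s)$ with $s\ge2$ contribute at most
$$G(a,s)=\left(\frac{\ell^2}N\right)^s\left(\frac{\ell^2p^{k-s}}\theta\right)^a .$$
The function $\ln G$ is affine in each variable separately. Its maximum over $[0,\ell]\times[2,k]$ is therefore attained at a corner. At each corner $G\le\ell^4/N^2$: for $a=0$ this follows from $N\ge\ell^2$, at $(\ell,2)$ from (i), and at $(\ell,k)$ from (ii).

There are at most $\ell^2$ shapes, so (9) gives
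$$\Delta\le\frac{4\ell^5+\ell^6}{N^2}\le\frac{2\ell^6}{N^2}.$$
If $V$ is $(\ell,k)$-free then $U=0$. Lemma 1 bounds the probability of this event by $\exp\{-9N^2/(64\ell^6)\}$, which suffices. ■

### 7.2 Approximate Independence in a Block

We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy, all in natural units. See [3] for their standard properties. Call a random matrix *exchangeable* if its law is unchanged by any permutation of the rows and by any permutation of the columns. For a pair of matrices, the same permutations are applied to both.

The next lemma applies the pigeonhole principle to a decreasing sequence of conditional entropies. This idea appears in correlation rounding [11], and Kozma and Samotij [7] used it for lower tails. Here it is applied to all entries of a large block at once.

**Lemma 3.** *Let $Y$ be an exchangeable $n\times n$ binary matrix, and let $T,N$ be positive integers with $TN\le n$. There is an $m\in\{0,N,\dots,(T-1)N\}$ with the following property. If $Q=\{m+1,\dots,m+N\}^2$ and $W=(Y_e:e\in[m+N]^2\setminus Q)$, then*
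$$\sum_{e\in Q}H(Y_e\mid W)-H(Y[Q]\mid W)\ \le\ \frac{N^2\ln2}{T}.\tag{10}$$

**Proof of Lemma 3:** Let $h(j)$ be the entropy of one entry of a fixed $j\times j$ submatrix, given the other entries of that submatrix. By exchangeability, this depends only on $j$. The function $h$ is non-increasing and takes values in $[0,\ln2]$. The $T$ differences $h(m+1)-h(m+N)$ thus sum to at most $\ln2$. Choose $m$ for which the difference is at most $(\ln2)/T$.

For $e=(i,j)\in Q$, the vector $W$ includes every entry of $([m]\cup\{i\})\times([m]\cup\{j\})$ except $e$. Hence $H(Y_e\mid W)\le h(m+1)$.

Next expand $H(Y[Q]\mid W)$ by the chain rule. Conditioning each term on all other entries of $[m+N]^2$ can only decrease it. Hence $H(Y[Q]\mid W)\ge N^2h(m+N)$, and (10) follows. ■

The adversary has seen all of $Z_n$, so its choices outside $Q$ may carry information about $Z_n[Q]$. The next lemma shows that they carry little information about any one entry.

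**Lemma 4.** *Let $Y$ be a binary matrix such that the pair $(Z_n,Y)$ is exchangeable. With $m,Q,W$ as in Lemma 3, each entry $Z_e$ of $Z_n[Q]$ satisfies*
$$E\,\big|P(Z_e=1\mid W)-p\big|\ \le\ \frac{\sqrt{mn\ln2}}{n-m}.$$

**Proof of Lemma 4:** Let $W^*$ list the entries of $Y$ lying in the first $m$ rows or the first $m$ columns. Then $W$ is a function of $W^*$, and $H(W^*)\le2mn\ln2$. Let $Q^*=\{m+1,\dots,n\}^2$. The entries of $Z_n$ are independent, so
$$\sum_{e\in Q^*}I(Z_e;W^*)\le I(Z_n[Q^*];W^*)\le2mn\ln2 .$$
Permuting the last $n-m$ rows or columns merely reorders $W^*$. The terms on the left are therefore equal, and
$$I(Z_e;W)\le\frac{2mn\ln2}{(n-m)^2}.$$
Finally, $I(Z_e;W)=E\,D(P(Z_e=1\mid W)\|p)$. The claim follows from Pinsker's inequality $D(u\|p)\ge2(u-p)^2$ and the Cauchy–Schwarz inequality. ■

## 8 Proofs of Proposition 1 and Theorems 1 and 2

**Proof of Proposition 1:** All estimates below hold for $n$ sufficiently large in terms of $c$. Set
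$$\rho=\max\{n^{-1/k-1/\ell},\,p\,n^{-1/k}\},\qquad q=\rho\,\ell^{26/k},\qquad T=8\ell^7,\qquad N=\left\lfloor\frac{n}{8\ell^9}\right\rfloor .$$
Since $q+4/\ell=\rho+O(\epsilon_n)$, it suffices to show that $E\,\mathrm{ex}(Z_n:\ell,k)<q+4/\ell$.

We first check the numerical conditions of Lemma 2. We have $N\ge n/\ell^{10}\ge\ell^2$, and so $\theta=Nq^k/2\ge\ell^{15}n\rho^k$. Condition (i) follows from $n\rho^k\ge p^k$ and $p\ge c$. For condition (ii), the inequality $n\rho^k\ge n^{-k/\ell}$ gives
$$\left(\frac{\ell^2}N\right)^k\left(\frac{\ell^2}\theta\right)^\ell\le\left(\frac{\ell^{12}}n\right)^k\left(\frac{n^{k/\ell}}{\ell^{13}}\right)^\ell=\ell^{12k-13\ell}\le\ell^{-\ell}\le n^{-2}\le N^{-2}.$$

Given $Z_n$, choose $Y$ uniformly among the $(\ell,k)$-free matrices $Y\le Z_n$ of maximum density. The pair $(Z_n,Y)$ is exchangeable, so $EY_e=E\,\mathrm{ex}(Z_n:\ell,k)$ for every entry $e$. Suppose, for a contradiction, that this common value is at least $q+4/\ell$.

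Take $m,Q,W$ from Lemma 3. For $e\in Q$, define
$$\pi_e=P(Y_e=1\mid W),\qquad u_e=\min\{\pi_e,p\}.$$
Since $Y_e\le Z_e$, we have $\pi_e-u_e\le|P(Z_e=1\mid W)-p|$. Also $m\le TN\le n/\ell^2$, so Lemma 4 gives $E(\pi_e-u_e)\le1/\ell$.

Let $\bar u$ be the average of the $u_e$ over $Q$. Then $E\bar u\ge q+3/\ell$ and $\bar u\le1$, which imply
$$P(\bar u\ge q+2/\ell)\ge1/\ell.\tag{11}$$

Let $\mu_W$ be the conditional law of $Y[Q]$ given $W$, and let $\nu_W$ be the product of its marginals. The left side of (10) equals $E\,\mathrm{KL}(\mu_W\|\nu_W)$.

Let $\mathcal F$ be the set of $(\ell,k)$-free matrices on $Q$. Since $\mu_W(\mathcal F)=1$,
$$\mathrm{KL}(\mu_W\|\nu_W)\ge-\ln\nu_W(\mathcal F).$$
Lowering the entry probabilities from $\pi_e$ to $u_e$ can only increase the probability of $\mathcal F$. On the event in (11), Lemma 2 therefore gives $-\ln\nu_W(\mathcal F)\ge N^2/(8\ell^6)$. Relative entropy is always non-negative, so
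$$E\,\mathrm{KL}(\mu_W\|\nu_W)\ \ge\ \frac{N^2}{8\ell^7}=\frac{N^2}T .$$
This contradicts (10), because $\ln2<1$. ■

**Proof of Theorem 2:** *Lower bound.* Let $k=\lceil\min\{k_1,k_2\}-C\ln\ln n\rceil$ and $\ell=\lceil\beta k\rceil$. Since $\ell\le\beta(k+1)$,
$$n^{-1/k-1/\ell}\le q^{k_1/(k+1)},\qquad p\,n^{-1/k}=p\,(q/p)^{k_2/k}.$$
For large $n$, the exponents $k_1/(k+1)$ and $k_2/k$ both exceed $1+c_1C\epsilon_n$. Both displayed quantities are then at most $q-c_2C\epsilon_n$, where $c_1,c_2>0$ depend only on $p,q,\beta$. Proposition 1 applies with a value of $c$ that also depends only on $p,q,\beta$. Taking $C$ large enough gives
$$E\,\mathrm{ex}(Z_n:\ell,k)\le q-\epsilon_n .$$

Changing one entry of $Z_n$ changes $\mathrm{ex}(Z_n:\ell,k)$ by at most $n^{-2}$. By the bounded differences inequality [8], this variable exceeds its mean by $t$ or more with probability at most $\exp\{-2n^2t^2\}$. Thus
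$$P\big(\mathrm{ex}(Z_n:\ell,k)\ge q\big)\le\exp\{-2n^2\epsilon_n^2\},$$
which is summable in $n$. Outside this event, every $Y\le Z_n$ with $F(Y)\ge q$ has $M(Y:\beta)\ge k$.

*Upper bound.* Let $q'=q+n^{-1/2}$, which is less than $p$ for large $n$. Retain each 1 of $Z_n$ independently with probability $q'/p$. The result is a Bernoulli($q'$) matrix $Y\le Z_n$, and the same concentration inequality gives $P(F(Y)<q)\le e^{-2n}$.

Now let $k=\lfloor k_1\rfloor+1$ and $\ell=\lceil\beta k\rceil$. Since $k\ln(1/q)\ge(1+k/\ell)\ln n$, we have $n^{k+\ell}q^{k\ell}\le1$. For large $n$, the expected number of $\ell\times k$ submatrices of 1s in $Y$ is at most
$$\frac{n^{k+\ell}(q')^{k\ell}}{k!}\le\frac{(q'/q)^{k\ell}}{k!}\le\frac2{k!}.$$
This is summable in $n$, as $k$ has order $\ln n$.

The Borel–Cantelli lemma now gives both bounds. The equivalence of $k_1\le k_2$ and $q\ge p^{1+\beta}$ follows by rearranging. Theorem 1 is the case $\beta=1$. ■

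## 9 Proof of Theorem 3

Let
$$\lambda=\ln\frac{p(1-q)}{q(1-p)}=\int_q^p\frac{du}{u(1-u)},\qquad\text{so that}\qquad0\le\lambda\le\frac{p-q}{c(1-p)}.\tag{12}$$
The tangent line at $q$ to the convex function $u\mapsto D(u\|p)$ is
$$L(u)=D(q\|p)-\lambda(u-q)=u\ln\frac qp+(1-u)\ln\frac{1-q}{1-p}.$$
Condition (3) says exactly that $L(\sqrt q)\le0$.

*Lower bound on the probability.* We use a standard change of measure. Let $V$ be an $n\times n$ Bernoulli($q$) matrix. The expected number of $k\times k$ squares of 1s in $V$ is at most $n^{2k}q^{k^2}/k!^2=1/k!^2$. Chebyshev's inequality gives $P(F(V)<q-1/n)\le1/4$. For large $n$, therefore, with probability at least $1/2$ the matrix $V$ is $(k,k)$-free and has $F(V)\ge q-1/n$.

For every binary matrix $X$,
$$\frac{P(Z_n=X)}{P(V=X)}=\exp\{-n^2L(F(X))\}.$$
As $L$ is non-increasing, it follows that
$$P(M(Z_n)<k)\ \ge\ \tfrac12\exp\{-n^2D(q\|p)-\lambda n\}.$$

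*Upper bound on the probability.* Let $Y$ have the law of $Z_n$ conditioned on $M(Z_n)<k$. Order the entries, and let $\pi_e$ be the conditional probability that $Y_e=1$ given the earlier entries of $Y$. The chain rule for relative entropy gives
$$-\ln P(M(Z_n)<k)=\sum_eE\,D(\pi_e\|p).\tag{13}$$

Generate $Y$ in this order from independent uniform variables $\xi_e$ on $[0,1]$, by setting $Y_e=1\{\xi_e<\pi_e\}$. With the same variables, put $Z'_e=1\{\xi_e<\sqrt q\}$. Then $Z'$ is a Bernoulli($\sqrt q$) matrix, and $Y\wedge Z'$ is a $(k,k)$-free matrix obtained from it by erasure.

Apply Proposition 1 to $Z'$, with $\ell=k$. Since $\sqrt q=n^{-1/k}$, both terms in the maximum equal $q$. Hence, for a constant $C'=C'(c,p)$,
$$\frac1{n^2}\sum_eE\min\{\pi_e,\sqrt q\}=E\,F(Y\wedge Z')\le q+C'\epsilon_n.\tag{14}$$

For every $u\in[0,1]$ we have
$$D(u\|p)\ge L(\min\{u,\sqrt q\}).$$
When $u\le\sqrt q$ this follows from convexity. When $u>\sqrt q$ the right side is non-positive by (3). Since $L$ is affine and non-increasing, (13) and (14) yield
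$$-\ln P(M(Z_n)<k)\ \ge\ n^2L(q+C'\epsilon_n)=n^2D(q\|p)-C'\lambda\epsilon_nn^2 .$$
Together with (12), this proves the two stated inequalities.

*The range of condition (3).* If $q\ge p^2$, then
$$L(\sqrt q)\le L(p)=-D(p\|q)\le0 .$$
If $p=1/2$ and $y=\sqrt q$, then
$$L(y)=\ln2-2y\ln(1/y)+(1-y)\ln(1-q).$$
The last term is negative. The concave function $2y\ln(1/y)$ equals $\ln2$ at $y=1/4$ and at $y=1/2$, so it is at least $\ln2$ between them. This covers $q\in[1/16,1/4]$, and the previous case covers $q\in[1/4,1/2]$. ■

**Proof of Corollary 1:** For (a), take $k=\lceil x\log_bn\rceil$. Then $q\in[p^2,p]$ for large $n$, and $q\to p^{2/x}$.

For (b), note that $q=p^{1+r/k}$, so $p-q=(1+o(1))\,p\,(r/k)\ln b$. This tends to zero, while $(p-q)/\epsilon_n\to\infty$. Moreover,
$$D(q\|p)=(1+o(1))\frac{(p-q)^2}{2p(1-p)}.$$
Both error terms in Theorem 3 are therefore $o(n^2D(q\|p))$.

For (c), take $p=1/2$. The stated range of $k$ corresponds to $q\in[1/16,1/2]$. The number of matrices is $2^{n^2}P(M(Z_n)<k)$, and $\ln2-D(q\|\tfrac12)=H_2(q)\ln2$. ■
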